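# THE LEAST NUMBER OF ITERATIONS ATTAINABLE BY ADJUSTING THE CENTERING PARAMETER IN THE WIDE NEIGHBORHOOD IS NP-HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai showed that the best centering parameter for one primal-dual step is given by a linear program in two variables. We ask how well the parameter can be chosen for a whole run. In a fixed wide neighborhood, a constant parameter halves the duality gap in $O(n)$ iterations. We prove that, for every $\varepsilon>0$, given a linear program and a starting point in the neighborhood, it is NP-hard to distinguish two cases. In the first, some sequence of centering parameters in $[0,1]$, with longest steps, halves the gap within $n^{\varepsilon}$ iterations. In the second, no choice of such parameters and positive step lengths that keeps the iterates in the neighborhood halves it within $n^{1-\varepsilon}$ iterations. For a start on the central path and step lengths chosen freely in $(0,2]$, the same holds with $n^{1/2-\varepsilon}$. The exponents $1$ and $1/2$ are best possible.

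*Mathematics subject classification:* 90C05, 90C51, 68Q17.
*Key words:* Linear programming, Primal-dual interior point methods, Centering parameter, Hardness of approximation.

## 1. Introduction

Consider a linear program in $n$ variables and its dual,

(LP) $\min c^Tx$, s.t. $Ax=b,\ x\ge0$,

(LD) $\max b^Ty$, s.t. $A^Ty+s=c,\ s\ge0$.

A pair $(x,s)$ is *feasible* if it satisfies both sets of constraints for some $y$, and *interior* if it is also positive. We write $p_i=x_is_i$ for its *products*, $\mu=x^Ts/n$ for their mean, and $e$ for a vector of ones. For a fixed rational $\eta\in(0,1)$, the wide neighborhood $N_\infty^-(\eta)$ consists of the interior pairs with $p_i\ge(1-\eta)\mu$ for all $i$.

An iteration chooses a centering parameter $\gamma\in[0,1]$ and solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s_i\Delta x_i+x_i\Delta s_i=\gamma\mu-p_i\quad(1\le i\le n). \tag{1.1}$$

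It then moves to $(x',s')=(x+\delta x,s+\delta s)$, where $(\delta x,\delta s)=\theta(\Delta x,\Delta s)$ and $\theta>0$. The *longest step* is the largest $\theta$ for which the whole segment lies in $N_\infty^-(\eta)$. Three ways of choosing the parameters concern us.

(1) A constant $\gamma\in(0,1)$ with $\gamma\le2(1-\eta)$, together with the longest step, gives $\mu'\le(1-4\eta\gamma(1-\gamma)/n)\mu$ ([12, Theorem 4.20]). This halves the gap in $O(n)$ iterations from any point of the neighborhood.

(2) From a point on the central path, $\theta=1$ and $\gamma=1-\min\{\eta,0.4\}/\sqrt n$ keep the iterates in the neighborhood and halve the gap in $O(\sqrt n)$ iterations ([10, Chapter 5]).

(3) The parameters can be optimized for the current step. Ai [1] observed that minimizing the next gap over $(\gamma,\theta)$, subject to nonnegativity, amounts to a linear program in two variables. He used the resulting $\gamma$, with a safeguard, in the longest-step algorithm. Yang [11] also optimizes the two parameters jointly.

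Ai's rule does well in his experiments, but its guarantee is still $O(n)$. This suggests a question. If some sequence of centering parameters makes the algorithm fast on a given problem, can we efficiently find a sequence that is nearly as good?

Call a sequence $(\gamma_k,\theta_k)_{0\le k<K}$ with $\gamma_k\in[0,1]$ and $\theta_k>0$ a *schedule* of length $K$ if its iterates, computed exactly, lie in $N_\infty^-(\eta)$ and $\mu_K\le\mu_0/2$. We prove that the least length of a schedule is NP-hard to approximate within a factor $n^{1-\varepsilon}$. This remains true when every step must be the longest step, so that only $\gamma$ is chosen. For central starting points and $\theta_k\le2$ we obtain the factor $n^{1/2-\varepsilon}$. Thus, unless P = NP, the constant choices (1) and (2) are essentially the best polynomial-time approximations to the optimal schedule.

To our knowledge, no hardness result for this problem has been published. The closest work is of three kinds.

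- *Lower bounds for particular families of programs.* Todd and Ye [9] showed that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Mut and Terlaky [8] obtained $n^{1/2-\varepsilon}$ for a predictor-corrector method. We need slow instances that cannot be told apart from fast ones.
- *Comparison with the best run on each instance.* Allamigeon, Dadush, Loho, Natura and Végh [3] gave a method, with other search directions, whose iteration count is within a polynomial factor of that of any path-following method.
- *The simplex method.* Shortest monotone paths on polytopes are NP-hard to approximate ([5]), even within any constant factor ([4]).

We borrow the use of repeated constraints as weights from Deza, Nematollahi and Terlaky [6]. Programs whose central paths imitate piecewise linear functions appear in [2].

Our reduction uses the second-order term $\delta x_i\delta s_i$ as a memory. A schedule can write bits into the products, and the linear program tests these bits later. Section 2 constructs the program. Section 3 gives a short schedule when the test can be passed, and Section 4 shows that all schedules are long when it cannot. The theorems follow in Section 5.

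We use the following standard consequences of (1.1) and of $\delta x^T\delta s=0$ throughout.

**Fact A.** *Every step satisfies $\mu'=(1-\theta(1-\gamma))\mu$ and*

$$\frac{\delta x_i}{x_i}+\frac{\delta s_i}{s_i}=r_i:=\theta\Big(\frac{\gamma\mu}{p_i}-1\Big),\qquad p_i'=(1-\theta)p_i+\theta\gamma\mu+\delta x_i\delta s_i .$$

## 2. A Linear Program That Tests for an Exact Cover

Given $M\in\{0,1\}^{m'\times m}$, an *exact cover* is a vector $\beta\in\{0,1\}^m$ with $M\beta=e$. Deciding whether one exists is NP-complete ([7]). For $\beta\in\mathbb R^m$ put

$$F(\beta)=\sum_{j=1}^m\Big(|\beta_j|+|\beta_j-1|-|\beta_j-\tfrac12|-\tfrac12\Big)+\|M\beta-e\|_1=-\frac m2+\sum_{\nu=1}^{3m+m'}\tau_\nu|f_\nu(\beta)|,$$

where $\tau_\nu=\pm1$ and the $f_\nu$ are the affine forms inside the absolute values. The $j$-th term of the first sum is the distance from $\beta_j$ to $\{0,1\}$, so $F$ vanishes at an exact cover. If there is no cover, then $F\ge1$ everywhere. Indeed, the rounding of $\beta$ violates some equation by at least $1$, and rounding changes the left side of that equation by at most the first sum.

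Fix an integer $\kappa\ge1$ and a switch $\chi\in\{0,1\}$. Let $R$ be the least even integer with $R\ge\max\{m,m',R_0\}$, and put $a=R^\kappa$. Here $R_0=R_0(\eta,\kappa)$ is a sufficiently large constant. In particular, we assume $R\ge2/(1-\eta)$ and $\ln a\le R$. The constants in $O(\cdot)$ are absolute in Sections 2–4.

A *node* $\nu$ consists of a variable $q_\nu$ and two constraints

$$x_\nu^+=q_\nu+g_\nu\ge0,\qquad x_\nu^-=q_\nu-g_\nu\ge0,$$

where the *input* $g_\nu$ is an affine function of earlier variables. The program has the following parts. Each constraint is repeated as many times as shown.

| Part | Copies |
|---|---|
| clock $u\ge0$ | $N_0=a^2R^{600}$ |
| guard $v\ge0$ | $N_1=a^2R^{400}$ |
| meters $\xi_1,\xi_2\ge0$ | $1$ |
| memory nodes $j=1,\dots,m$ | $N_1$ |
| test nodes $\nu=1,\dots,3m+m'$ | $N_2=a^2R^{200}$ |
| rung nodes $(h,l)$, $h\in\{1,2\}$, $0\le l<a$ | $1$ |

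Put $z=R^{50}(u-\frac12)$. The inputs of the memory nodes and of the test nodes are given by

$$g_j=z-jR^{48},\qquad \beta_j=R^2(1-2x_j^+),\qquad g_\nu=R^3\big(f_\nu(\beta)+R^4z\big). \tag{2.1}$$

The inputs of the rungs are given by

$$V_1=-\frac m2+R^{-3}\sum_{\nu\ \mathrm{test}}\tau_\nu q_\nu-R^6z,\qquad V_2=\chi\big(1-2R^2(v-u)\big), \tag{2.2}$$

$$H_h=aR^6(3V_h-1),\qquad g_{hl}=H_h-lR^6+(-1)^l\xi_h. \tag{2.3}$$

The rungs with first index $h$ form *ladder* $h$.

The starting point has $u=1$, $v=1+\chi R^{-2}$, $\xi_1=\xi_2=1/10$ and, successively, $q_\nu=|g_\nu|+1$ at every node. Let $x^0$ be its vector of slacks. Put $s_i^0=1/x_i^0$, except that $s_v^0=1$ for the guard. The mean product is $\mu_0=1+O(R^{-200})$, and $\mu_0\ge1$. If $\chi=0$, this point is on the central path.

If $\chi=1$, we add an independent block, the *pacer*. It has two coordinates with $x_{\rm II}-x_{\rm I}=1$, and starts at

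$$(x_{\rm I},x_{\rm II})=(1,2),\qquad (p_{\rm I},p_{\rm II})=\big((1-\eta)\mu_0,(1+\eta)\mu_0\big).$$

This leaves $\mu_0$ unchanged. In both cases $(x^0,s^0)\in N_\infty^-(\eta)$, and all initial products are at most $2$.

To obtain the form (LP), let $x$ list all slacks with their copies, and take $c=s^0$. The system $Ax=b$ says that copies are equal, that $x_\nu^+-x_\nu^-=2g_\nu$ with each $q$ replaced by $(x^++x^-)/2$, and that the pacer equation holds when $\chi=1$. We have

$$n=N_0\big(1+O(R^{-199})\big).$$

For fixed $\eta$ and $\kappa$, the construction takes polynomial time.

The parts work as follows. The clock follows $\mu$, and each $q_\nu$ follows $|g_\nu|$. A relatively long step taken near $g_j=0$ lowers the products of memory node $j$, which later makes $\beta_j$ close to $1$ instead of $0$. When $\mu$ reaches $1/2$, $V_1$ is close to $F(\beta)$. If this value is not small, the iterates must have climbed ladder 1. Ladder 2 makes substantial recentering equally costly.

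The direction (1.1) is unique, so copies of a constraint keep equal dual values along every run. We consider only such pairs, and use one symbol for all copies. For a node put $\sigma_\nu=s_\nu^++s_\nu^-$ and $\pi_\nu=s_\nu^+-s_\nu^-$, and let $N(\nu)$ be its number of copies. Dual feasibility says that $s-s^0$ is orthogonal to the derivative of $x$ with respect to each variable. For $q_\nu$ this reads

$$N(\nu)(\sigma_\nu-\sigma_\nu^0)=-\sum_{\nu'}N(\nu')\frac{\partial g_{\nu'}}{\partial q_\nu}(\pi_{\nu'}-\pi_{\nu'}^0). \tag{2.4}$$

The same equation holds for $u$, $v$ and $\xi_h$, with $s_u$, $s_v$ and $s_{\xi_h}$ in place of $\sigma_\nu$.

**Lemma 2.1.** *At every feasible pair, $s_u=1+O(R^{-100})$, $s_v=1+O(R^{-100})$, and $\sigma_\nu=\sigma_\nu^0+O(R^{-100})$ for every node. For a rung, $\sigma_\nu=\sigma_\nu^0$.*

*Proof.* We have $|\pi_\nu|\le\sigma_\nu$ and $1\le\sigma_\nu^0\le2$. The coefficients of the variables are at most $aR^{63}$ in absolute value in the rung inputs, and at most $R^{63}$ in the other inputs.

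Rung variables occur in no input, which proves the last claim. Hence the rungs contribute $O(a^2R^{63})$ to any right side of (2.4). Test variables occur only in rung inputs, so division by $N_2$ proves the claim for test nodes. These therefore contribute $O(N_2R^{64})$, and division by $N_1$ proves the claim for the memory nodes and the guard. Finally, the memory nodes contribute $O(N_1R^{64})$, and division by $N_0$ proves it for the clock. ∎

**Lemma 2.2.** *Let an interior pair have all products at most $P\le R^8$. Then:*

(i) *$u=\mu+O(R^{-90})$ and $v=p_v+O(R^{-90})$.*

(ii) *$0<q_\nu-|g_\nu|\le3P$ for every node.*

(iii) *If $P\le R$, then $V_1=F(\beta)-R^6z+O(R^5|z|+1/R)$.*

(iv) *If $P\le2$ and $z\ge1$, then $V_1\le-z$, and $g_\nu\ge z$ for every test node.*

*Proof.* All but a fraction $O(R^{-199})$ of the coordinates are copies of the clock. Together with Lemma 2.1 this gives (i).

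For (ii), note that $q_\nu-|g_\nu|=\min\{x_\nu^+,x_\nu^-\}$ and $2/3\le\sigma_\nu\le2P/\min\{x_\nu^+,x_\nu^-\}$.

If $P\le R$, then (ii) gives $R^{-3}q_\nu=|f_\nu(\beta)|+O(R^4|z|+R^{-2})$ for each of the at most $4R$ test nodes. Summing gives (iii).

In case (iv), $0<x_j^+\le6+2z$. Hence $\beta_j=O(R^2z)$ and $f_\nu(\beta)=O(R^3z)$. It follows that $g_\nu=R^7z(1+O(1/R))$ and $V_1=-R^6z+O(R^5z)$. ∎

In particular, $V_1,V_2\le0$ at the start. Every rung therefore starts with $s_{hl}^+=1$ and $s_{hl}^-\le1/(aR^6)$. Since $\sigma_{hl}$ is constant, the dual equation of a meter becomes

$$s_{\xi_h}=10+2\sum_{l=0}^{a-1}(-1)^l\big(s_{hl}^--s_{hl}^{-,0}\big). \tag{2.5}$$

**Lemma 2.3.** *Let an interior pair have all products at most $R$. Then $s_{\xi_h}\ge1$, and hence $\xi_h\le R$. If moreover*

$$lR^6+R^2<H_h\le(l+\tfrac12)R^6$$

*for some $0\le l<a$, then $s_{\xi_h}=12+O(1/R)$ when $l$ is even, and $s_{\xi_h}=10+O(1/R)$ when $l$ is odd.*

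*Proof.* Drop the index $h$. Let $I_i=1$ if the input $g_i$ of rung $i$ is positive, and $I_i=0$ otherwise. Put $E_i=s_i^--s_i^{-,0}-I_i$.

If $g_i>0$, then $E_i=-s_i^+$ and $x_i^+\ge2g_i$. If $g_i\le0$, then $x_i^-\ge2|g_i|$. In both cases

$$|E_i|\le\min\Big\{2,\ \frac R{2|g_i|}+\frac1{aR^6}\Big\}.$$

Within each parity class of $i$, the inputs are spaced $2R^6$ apart. So each class has at most one exceptional rung with $|g_i|<R^2/2$. The sum of $|E_i|$ over the other rungs is $O(1/R+R^{-5}\ln a)=O(1/R)$.

For even $i$ we have $g_i>g_{i+1}$. Since $a$ is even, $\sum_i(-1)^iI_i\ge0$. Now (2.5) gives $s_\xi\ge10-8-O(1/R)\ge1$.

Under the additional hypothesis, $\xi\le R$ shows that no rung is exceptional and that $I_i=1$ exactly for $i\le l$. The second claim follows from (2.5). ∎

## 3. Short Schedules from an Exact Cover

In this section $\beta^*$ is an exact cover and $\vartheta=3R^{-51}$. The *relative change* of coordinate $i$ in a step is $\max\{|\delta x_i|/x_i,|\delta s_i|/s_i\}$.

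**Lemma 3.1.** *Suppose that a step leads from an interior pair to a feasible pair. Consider a node whose two products lie in $[1/3,2]$ and whose numbers $r_\pm$ from Fact A satisfy $|r_\pm|\le\vartheta$. With $d_\pm=x^\pm/s^\pm$ we have*

$$\delta s^\pm=\frac{d_\mp\,\delta\sigma\mp2\psi}{d_++d_-},\qquad \psi=\delta g-\tfrac12(r_+x^+-r_-x^-). \tag{3.1}$$

*The relative changes of its two coordinates are $O\big(|\delta g|/(1+|g|)+\vartheta\big)$. Moreover, $\delta x^\pm$ and $\delta q$ are $O(|\delta g|+\vartheta)$.*

*Proof.* Substitute $\delta x^\pm=r_\pm x^\pm-d_\pm\delta s^\pm$ in $\delta x^+-\delta x^-=2\delta g$, and use $\delta s^++\delta s^-=\delta\sigma$. This gives (3.1).

Since $2/3\le\sigma\le3$, the smaller slack lies in $[1/9,6]$ and the larger has order $1+|g|$. Also $d_\pm$ has order $(x^\pm)^2$, and $1/s^\pm$ has order $x^\pm$. Hence

$$|\delta s^\pm|/s^\pm=O\big(|\delta\sigma|+|\psi|/(1+|g|)\big).$$

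Lemma 2.1, applied at both ends of the step, gives $\delta\sigma=O(R^{-100})$. The bound on the relative changes now follows from Fact A. In particular the smaller slack changes by $O(|\delta g|+\vartheta)$, and then so do $q$ and the other slack. ∎

We next prescribe the values of $\mu$. Put

$$\mu_{k+1}=(1-2R^{-51}\lambda_k)\mu_k,\qquad \zeta_k=R^{50}(\mu_k-\tfrac12),$$

and stop at the first $K$ with $\mu_K\le\mu_0/2$. Step $k$ is *slow*, with $\lambda_k=R^{-21}$, if $|\zeta_k-jR^{48}|\le R^{21}$ for some $j\in\{0,\dots,m\}$. Otherwise it is *fast*, with $\lambda_k=1$. There is one exception for each $j$ with $\beta_j^*=1$: the first step with $\zeta_k\le jR^{48}$ is fast. We call it the *writing step* of $j$.

For $k<K$ we have $\zeta_k>0$ and

$$\lambda_k/R\le\zeta_k-\zeta_{k+1}\le3\lambda_k/R. \tag{3.2}$$

So there are $O(R^{44})$ slow steps, and $K=O(R^{51})$. The writing step of $j$ follows a slow step, so it starts at $\zeta_k=jR^{48}+O(R^{-22})$.

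**Lemma 3.2.** *There are $\gamma_k\in[0,1)$ and $\theta_k\in(0,\vartheta]$ such that*

$$\theta_k(1-\gamma_k)=2R^{-51}\lambda_k,\qquad \gamma_k\le R^{-40}\ \text{ in fast steps}, \tag{3.3}$$

*and the following holds.*

(i) *If $\chi=0$, then $\theta_k$ is constant and $\gamma_k$ takes only two values.*

(ii) *If $\chi=1$, then along every step the pacer is positive and its products lie in $[(1-\eta)\mu,2]$. Any slightly longer step would violate the lower bound.*

*Proof.* For (i), take $\theta_k=2R^{-51}$ and $\gamma_k=1-\lambda_k$.

For (ii), note that (1.1) splits into the pacer and the remaining block. Both blocks keep the mean product $\mu$. We maintain

$$(p_{\rm I},p_{\rm II})=\big((1-\eta)\mu_k,(1+\eta)\mu_k\big).$$

Since $x_{\rm II}=x_{\rm I}+1$ and $s_{\rm I}+s_{\rm II}$ is constant, this determines $x_{\rm I}$ as a continuous function of $\mu_k/\mu_0\in[\frac12,1]$. Thus $Q=-\Delta x_{\rm I}\Delta s_{\rm I}/\mu_k$ is a continuous function of $\gamma$ and $\mu_k/\mu_0$, and this function depends only on $\eta$.

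For $\gamma=0$,

$$-\Delta x_{\rm I}=\frac{s_{\rm I}+s_{\rm II}}{s_{\rm I}/x_{\rm I}+s_{\rm II}/x_{\rm II}}>x_{\rm I},$$

so $\Delta s_{\rm I}>0$ and $Q>0$. By compactness, for all sufficiently small $\gamma$ the value $Q$ lies between two positive constants depending only on $\eta$.

After a step of length $\theta$,

$$p_{\rm I}'-(1-\eta)\mu'=\theta\mu_k(\gamma\eta-\theta Q).$$

This is nonnegative up to $\theta=\gamma\eta/Q$, where it vanishes, and negative afterwards. By the intermediate value theorem we can choose $\gamma$ so that this $\theta$ satisfies the equation in (3.3), with $\gamma$ at most $R^{-51}$ times a constant depending on $\eta$. For large $R$ we then have $\gamma\le R^{-40}$ and $\theta\le\vartheta$.

Along the step, $(1-\eta)\mu'\le p_{\rm I}'\le(1+\eta)\mu'$ and $p_{\rm II}'=2\mu'-p_{\rm I}'$. This proves the bounds, and positivity follows by continuity. At the end of the step the maintained relation holds again. ∎

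**Lemma 3.3.** *With the parameters of Lemma 3.2, all points of all $K$ steps are interior. Every coordinate outside the pacer satisfies $|p_i/\mu-1|\le2R^{-2}$ at these points.*

*Proof.* We consider only coordinates outside the pacer. Let $\rho_i^k=1+\chi R^{-2}$ for the guard. Let $\rho_i^k=1-R^{-2}$ for the two coordinates of a memory node whose writing step precedes iterate $k$. In all other cases let $\rho_i^k=1$. We prove by induction that

$$|p_i^k/\mu_k-\rho_i^k|\le R^{-5}. \tag{3.4}$$

This holds for $k=0$. Assume it up to some $k<K$, and write $\mu,\lambda,\gamma,\theta$ for the values at $k$. The products under consideration lie in $[1/3,2]$, and $z=\zeta_k+O(R^{-40})$ by Lemma 2.2(i).

*(a) The rung inputs are far from zero.* Suppose first that $z<1$. Then all writing steps are over, $\mu=\frac12+O(R^{-50})$, and $g_j<1-R^{48}$ for each memory node. Hence $s_j^-=O(R^{-48})$. Since $\sigma_j^0=1+O(R^{-50})$, Lemma 2.1 gives $s_j^+=1+O(R^{-48})$. Now (3.4) and (2.1) yield

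$$\beta_j=\beta_j^*+O(R^{-3}),\qquad F(\beta)=O(1/R).$$

As $z\ge-O(R^{-40})$, Lemma 2.2(iii) gives $V_1\le O(1/R)$. If instead $z\ge1$, then $V_1\le-z$ by Lemma 2.2(iv).

Also $V_2=\chi(1-2\mu+O(R^{-3}))\le O(R^{-3})$. In all cases, therefore,

$$g_{1l}\le-\tfrac13aR^6(1+|z|),\qquad g_{2l}\le-\tfrac13aR^6. \tag{3.5}$$

*(b) Relative changes.* Consider a partial step of length $\alpha\theta$, $0\le\alpha\le1$, that ends at a feasible pair. We have $|r_i|\le\vartheta$. By Lemma 2.1, the clock and the guard have relative changes $O(\vartheta)$. By Lemma 2.2(i) and (3.3),

$$\delta z=-2\alpha\lambda\mu/R+O(R^{-50}). \tag{3.6}$$

Apply Lemma 3.1 first to the memory nodes and then to the test nodes. This gives $\delta x_j^+=O(\lambda)$, then $\delta g_\nu,\delta q_\nu=O(R^7\lambda)$, and finally

$$\delta V_1=O(R^6\lambda),\qquad \delta V_2=O(R^2\vartheta).$$

For a test node, Lemma 2.2(iv) also gives $1+|g_\nu|\ge(1+|z|)/2$.

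Let $L_h$ be the largest relative change in ladder $h$. By (3.5), $s_{hl}^-\le3/(aR^6)$, so (2.5) gives $|\delta s_{\xi_h}|\le6R^{-6}L_h$. Since $s_{\xi_h}\ge1$ and $\xi_h\le2$, both $\delta\xi_h$ and the relative change of the meter are $O(\vartheta+R^{-6}L_h)$. Apply Lemma 3.1 to the rungs, use (3.5), and absorb the term containing $L_h$ into the left side. We obtain

$$L_1=O\big(R^6\lambda/(1+|z|)+\vartheta\big),\qquad L_2=O(R^2\vartheta).$$

Put $j(i)=j$ if coordinate $i$ belongs to memory node $j$, and $j(i)=0$ otherwise. We have shown that the relative change of coordinate $i$ is

$$O\Big(\frac{R^7\lambda_k}{1+|\zeta_k-j(i)R^{48}|}+R^{-49}\Big). \tag{3.7}$$

This is $O(R^{-14})$, except for a memory node in its own writing step.

*(c) The writing step.* In that step $g_j=O(R^{-22})$, $\sigma_j=1+O(R^{-50})$, and both products of the node are $\mu(1+O(R^{-5}))$. So, up to factors $1+O(R^{-5})$,

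$$x_j^\pm=2\mu,\qquad s_j^\pm=\tfrac12,\qquad d_\pm=4\mu.$$

Equations (3.1) and (3.6) give

$$\delta s_j^\pm/s_j^\pm=\pm\alpha/R+O(R^{-6}),\qquad \delta x_j^\pm/x_j^\pm=\mp\alpha/R+O(R^{-6}). \tag{3.8}$$

Thus all relative changes in a feasible partial step are below $1/2$. No partial step can reach the boundary of the orthant, so the whole step is interior.

*(d) Accumulation.* By Fact A,

$$\frac{p_i'}{\mu'}-\frac{p_i}{\mu}=\frac{\alpha\theta\gamma(\mu-p_i)}{\mu'}+\frac{\delta x_i\delta s_i}{\mu'}.$$

The first term is $O(R^{-53})$ in a slow step and $O(R^{-93})$ in a fast step. Its sum over the steps so far is $O(R^{-9})$.

For a memory node in its own writing step, the second term is $-\alpha^2R^{-2}+O(R^{-7})$ by (3.8). In every other case it is at most a constant times the square of (3.7). We sum these squares using the spacing (3.2).

- Slow steps contribute $O(R^{14}\cdot R^{-42}\cdot R^{22})=O(R^{-6})$.
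- The remaining fast steps have $|\zeta_k-j(i)R^{48}|\ge R^{21}$, and contribute $O(R^{14}\cdot R\cdot R^{-21})=O(R^{-6})$.
- The term $R^{-49}$ contributes $O(KR^{-98})=O(R^{-47})$.

The total error is $O(R^{-6})$, with a constant independent of $k$. Taking $\alpha=1$ proves (3.4) for $k+1$. General $\alpha$ gives the stated bound along the step. ∎

## 4. Lower Bounds When No Cover Exists

In this section $M$ has no exact cover. Consider any schedule, cut at the first $K$ with $\mu_K\le\mu_0/2$. Since $\mu$ does not increase, for $k<K$ we have

$$\tfrac12<\mu_k\le2,\qquad p_i^k\ge2\mu_k/R\ge1/R. \tag{4.1}$$

**Lemma 4.1.** *Let $k<K$, and suppose that all products at iterate $k$ are at most $R$.*

(i) *If $\theta_k\le2$, then all products at iterate $k+1$ are at most $R$.*

(ii) *If $\theta_k\le30R^2$, then they are at most $R^8$, and for every rung $(h,l)$,*

$$H_h^k\le lR^6+R^2\quad\Longrightarrow\quad H_h^{k+1}\le(l+\tfrac12)R^6 .$$

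*Proof.* By Fact A,

$$\frac{x_i'}{x_i}+\frac{s_i'}{s_i}=2-\theta+\frac{\theta\gamma\mu}{p_i}, \tag{4.2}$$

and both terms on the left are positive. The inequality of the arithmetic and geometric means gives

$$\sqrt{p_i'}\le\Big(1-\frac\theta2\Big)\sqrt{p_i}+\frac\theta2\cdot\frac{\gamma\mu}{\sqrt{p_i}}.$$

By (4.1), $\gamma\mu/\sqrt{p_i}\le\sqrt R$. This proves (i).

In case (ii), the right side of (4.2) is at most $16R^3$. So $p_i'\le64R^7\le R^8$, and no slack grows by more than a factor $16R^3$.

Suppose that $H_h\le lR^6+R^2$. Lemma 2.3 gives $\xi_h\le R$, and Lemma 2.2(ii) then gives

$$x_{hl}^+\le3R+2\max\{g_{hl},0\}=O(R^2).$$

After the step, $x_{hl}^+=O(R^5)$ and $\xi_h=O(R^4)$. Since $2g_{hl}<x_{hl}^+$ at every interior pair, the new value of $H_h$ is at most $lR^6+O(R^5)$. ∎

**Lemma 4.2.** *If $\chi=0$ and all $\theta_k\le2$, then $K\ge a$. If $\chi=1$, then $K\ge a^2/R^3$, with no upper bound assumed on the $\theta_k$.*

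*Proof.* Let $K'$ be the first index at which

$$\max\{H_1,H_2\}>(a-1)R^6+R^2, \tag{4.3}$$

and put $K'=K$ if there is none. We claim that all products are at most $R$ at iterates $0,\dots,K'$. For $\chi=0$ this follows from Lemma 4.1(i).

For $\chi=1$ we use induction and the guard. Let $k<K'$, assume the claim at $k$, and put $D_k=p_v^k-\mu_k$. Since $H_2^k<aR^6$, we have $V_2^k<2/3$, that is, $v-u>R^{-2}/6$. Lemma 2.2(i) gives $D_k\ge R^{-2}/7$.

Put $\omega=\delta s_v/s_v$, which is $O(R^{-100})$ by Lemma 2.1. Then

$$\delta v\,\delta s_v=p_v(r_v-\omega)\omega\le p_v|r_v||\omega|=O(\theta_kR^{-99}).$$

Consequently

$$D_{k+1}=(1-\theta_k)D_k+\delta v\,\delta s_v\le(1-\theta_k/2)D_k. \tag{4.4}$$

As $D_{k+1}>-2$, this implies $\theta_k\le30R^2$. By Lemma 4.1(ii), $H_2^{k+1}<aR^6$ and the new products are at most $R^8$. Lemma 2.2(i) now gives $D_{k+1}\ge R^{-2}/7$. So (4.4) forces $\theta_k<2$, and Lemma 4.1(i) completes the induction.

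Since $D_0\le R^{-2}$, (4.4) also shows that for $\chi=1$,

$$\sum_{k<K'}\theta_k\le2\ln7<4. \tag{4.5}$$

Next we show, for either value of $\chi$, that (4.3) holds at $K'$. Only the case $K'=K$ needs proof. There $\mu_K\le\mu_0/2$ gives $z\le O(R^{-40})$. Since $F\ge1$, Lemma 2.2(iii) gives $V_1\ge1-O(1/R)$, and (4.3) follows.

Fix a ladder $h$ for which (4.3) holds. For $0\le l<a$, let $k_l$ be the first index with $H_h>lR^6+R^2$. Initially $H_h<0$. By Lemma 4.1(ii), $H_h\le(l+\frac12)R^6$ at iterate $k_l$. Hence

$$0<k_0<k_1<\dots<k_{a-1}=K',$$

and so $K\ge a$.

Now let $\chi=1$ and follow the meter $\xi_h$. Write $p^k$ for its product, $r_k$ for its number in Fact A, and $\omega_k=\delta s_{\xi_h}/s_{\xi_h}$ in step $k$. All sums below run over $k<k_{a-2}$.

By Lemma 2.3, $s_{\xi_h}$ grows by a factor of at least $1.1$ between $k_{l-1}$ and $k_l$ for $l=2,4,\dots,a-2$. Since $\ln(1+\omega)\le|\omega|$,

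$$\sum|\omega_k|\ge(a/2-1)\ln1.1. \tag{4.6}$$

On the other hand, $p^{k+1}/p^k=(1+r_k-\omega_k)(1+\omega_k)$, so

$$\ln\frac{p^{k+1}}{p^k}\le r_k+\frac{r_k^2}2-\frac{\omega_k^2}2.$$

Here $|r_k|\le R\theta_k$ by (4.1). Also $p^0=1$ and $p^{k_{a-2}}\ge1/R$. Summing and using (4.5), we get $\sum\omega_k^2=O(R^2)$. By (4.6) and the Cauchy–Schwarz inequality, $K$ is at least a positive constant times $a^2/R^2$. This exceeds $a^2/R^3$ for large $R$. ∎

## 5. Complexity Results

An *instance* is a linear program with rational data together with a rational starting pair in $N_\infty^-(\eta)$. Recall that a schedule has $\gamma_k\in[0,1]$ and $\theta_k>0$, keeps its iterates in $N_\infty^-(\eta)$, and halves the gap.

**Theorem 5.1.** *Fix a rational $\eta\in(0,1)$ and $\varepsilon\in(0,\frac14)$. It is NP-hard to distinguish between the following two kinds of instances.*

(Y) *There is a schedule of length at most $n^\varepsilon$ in which every step is the longest step.*

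(N) *Every schedule has length greater than $n^{1-\varepsilon}$.*

*Proof.* Use the construction of Section 2 with $\chi=1$ and $\kappa=\lceil302/\varepsilon\rceil$. Then $R^{2\kappa+600}\le n\le R^{2\kappa+601}$.

If an exact cover exists, Lemmas 3.2 and 3.3 give a schedule of length at most $R^{52}\le n^\varepsilon$ whose segments lie in $N_\infty^-(\eta)$. By Lemma 3.2(ii), each of its steps is the longest step.

If no cover exists, Lemma 4.2 shows that every schedule has length at least $R^{2\kappa-3}$. This exceeds $n^{1-\varepsilon}$, because $\varepsilon(2\kappa+601)>604$. ∎

**Theorem 5.2.** *Fix $\eta$ and $\varepsilon$ as above. Among instances that start on the central path, it is NP-hard to distinguish between the following two kinds.*

(Y) *There is a schedule of length at most $n^\varepsilon$ with a constant step length $\theta<1$ and only two values of $\gamma$.*

(N) *Every schedule with all $\theta_k\le2$ has length greater than $n^{1/2-\varepsilon}$.*

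*Proof.* Take $\chi=0$ and the same $\kappa$. If a cover exists, Lemmas 3.2(i) and 3.3 give (Y). Otherwise Lemma 4.2 gives $K\ge R^\kappa>n^{1/2-\varepsilon}$. ∎

**Corollary 5.3.** *Fix a rational $\eta\in(0,1)$ and $\varepsilon>0$, and assume P $\ne$ NP.*

(i) *No polynomial-time algorithm approximates the least length of a schedule within a factor $n^{1-\varepsilon}$. The same holds for longest-step schedules. In both cases the factor $O(n)$ is attainable.*

(ii) *For central starting points and schedules with $\theta_k\le2$, no polynomial-time algorithm achieves the factor $n^{1/2-\varepsilon}$. The factor $O(\sqrt n)$ is attainable.*

*Proof.* We may assume $\varepsilon<\frac12$. The negative statements follow from the two theorems applied with $\varepsilon/2$. The positive ones follow from choices (1) and (2) of Section 1, since every schedule has length at least one. ∎

Taking $K=\lfloor n^\varepsilon\rfloor$ in Theorem 5.1 also shows that it is NP-hard to minimize the gap over at most $K$ steps inside the neighborhood, when $K$ is part of the input.

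These results are asymptotic, and the programs constructed are very large. The proofs use the direction (1.1), the range $\gamma\in[0,1]$ and the neighborhood condition. They do not cover runs that are only required to stay positive, as in the experiments of [1]. We also do not know whether the bound $\theta_k\le2$ can be removed from Theorem 5.2.
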